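# Tight Bounds for Complete-Linkage Clustering with the Discrete Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the discrete $k$-center problem, the complete-linkage method repeatedly merges the two clusters whose union has the smallest discrete radius. Großwendt and Röglin proved that this method is an $O(d)$-approximation for every norm on $\mathbb R^d$, and they asked whether the dependence on $d$ can be improved.

We show that for this objective it cannot, even for the Euclidean norm. More precisely, we prove that the worst-case factor in Euclidean space is $O(\min\{d,\sqrt{d\log k}\})$ for all $k\ge2$, and that this is tight whenever $k\ge d^{C\log\log\log d}$ for an absolute constant $C$. For the $\ell_1$-norm the factor is $\Theta(\min\{d,k\})$ for all $d$ and $k$. For $k\ge 2^d$ it is $\Theta(d)$ for the $\ell_\infty$-norm and $\Omega(\sqrt d)$ for every norm on $\mathbb R^d$. All lower bounds hold for every way of breaking ties.

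## 1 Introduction

A hierarchical clustering describes a data set at all levels of detail at once. The usual way to compute one is agglomerative: one starts with singletons and greedily merges two clusters at a time. If every cluster is to be represented by one of its own points, it is natural to choose the merge after which the best representative is closest to the farthest point of its cluster. This variant of the complete-linkage method is known in statistics as *minimax linkage* [3].

Großwendt and Röglin [6] showed that in a normed space its approximation factor is at most linear in the dimension, however many clusters are sought. The known lower bounds grow much more slowly. In this paper we determine how much of the linear bound is necessary.

### 1.1 Problem Definitions and Algorithms

Let $P$ be a finite subset of a normed space $X$. For a point $x$ and a finite set $B$ let
$$\mathrm{far}(x,B)=\max_{x'\in B}\|x-x'\|,\qquad \mathrm{drad}(B)=\min_{x\in B}\mathrm{far}(x,B).$$
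A point that attains the minimum is a *center* of $B$. The discrete radius of a clustering is the largest discrete radius of its clusters. We denote its minimum over all partitions of $P$ into $k$ clusters by $\mathrm{opt}_k$.

The method **CL** starts with the partition $\mathcal C_{|P|}$ into singletons. It obtains $\mathcal C_i$ from $\mathcal C_{i+1}$ by merging two clusters $A,B$ of minimum *cost* $\mathrm{drad}(A\cup B)$. We study
$$\alpha(X,k)=\sup\ \mathrm{drad}(\mathcal C_k)/\mathrm{opt}_k\ \ge 1,$$
where the supremum is over all $P\subseteq X$ with $|P|>k$ and all runs of **CL**.

We write $\ell_p^d$ for $\mathbb R^d$ with the $\ell_p$-norm and $|\cdot|$ for the Euclidean norm. Logarithms are binary, and all hidden constants are absolute.

### 1.2 Related Work

Dasgupta and Long [5] gave a lower bound of $\Omega(\log k)$ for complete linkage. For general metrics, Arutyunova et al. [2] proved that the variant studied here has factor $\Theta(k)$. Their lower bound does not control the dimension. Further bounds for general metrics are due to Dasgupta and Laber [4].

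For normed spaces, Ackermann et al. [1] proved that $\mathrm{drad}(\mathcal C_{2k})<20d\cdot\mathrm{opt}_k$ and that the last $k$ merges add $O(\log k)\cdot\mathrm{opt}_k$. Großwendt and Röglin [6, Theorem 19] removed the second term by means of clustering intersection graphs. Hence every $d$-dimensional normed space satisfies
$$\alpha(X,k)=O(\min\{d,k\}).\tag{1}$$

The lower bound quoted in [6] is $\Omega(\sqrt[p]{\log d})$ for $\ell_p^d$. The best explicit lower bound in terms of $d$ that we know of is $\Omega(d^{1/6})$. It comes from a Euclidean instance with ratio $\Omega(\sqrt{\log k})$ in dimension $O(\log^3k)$ [1, Corollary 35].

### 1.3 Our Results

Our main result (Theorems 7 and 12) is that
$$\alpha(\ell_2^d,k)=\Theta\big(\min\{d,\sqrt{d\log k}\}\big)\qquad\text{for } d\ge16 \text{ and } k\ge d^{C\log\log\log d}.$$
The upper bound holds for all $d\ge1$ and $k\ge2$. In Euclidean space, the $O(d)$ bound of [6] is therefore tight if $\log k=\Omega(d)$, and it can be improved whenever $\log k=o(d)$.

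We also show that (1) is tight for $\ell_1^d$ for all $d$ and $k$, and for $\ell_2^d$ when $k\le\sqrt d$ (Theorem 6). Finally, no choice of norm avoids a polynomial loss. For $k\ge2^d$ we have $\alpha(X,k)=\Omega(\sqrt d)$ in every $d$-dimensional normed space, and $\alpha(\ell_\infty^d,k)=\Theta(d)$ (Theorem 15).

As in [1,5], our instances consist of many almost coinciding copies of one set. The optimum groups corresponding points of different copies, while **CL** assembles each copy on its own. The difficulty is to keep the copies apart. In Euclidean space, a unit offset in an unused direction changes a distance $R$ by only about $1/R$. We therefore proceed in stages. Each stage produces clusters that extend in many directions, and the next stage uses offsets along those directions, where their effect is much larger.

Section 2 introduces forced clusterings and a one-dimensional gadget. Section 3 treats Euclidean space, and Section 4 treats arbitrary norms.

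## 2 Forced Clusterings

### 2.1 Definition and Basic Properties

The following notion lets us follow **CL** without tracking single merges.

**Definition 1.** A partition $\mathcal A$ of $P$ *forces* a coarser partition $\mathcal B$ if there is a threshold $R$ such that

- **(F1)** $\mathrm{drad}(B)\le R$ for all $B\in\mathcal B$, and
- **(F2)** $\mathrm{far}(x,A)>R$ whenever $A\in\mathcal A$ and $x\in P$ lies outside the block of $\mathcal B$ that contains $A$.

A partition is *forced* if it is the last member of a sequence that starts with the singletons and in which each partition forces the next.

**Lemma 2.** *Every run of **CL** computes every forced partition.*

*Proof.* Let $\mathcal A$ force $\mathcal B$. Suppose that the current clustering coarsens or equals $\mathcal A$ and strictly refines $\mathcal B$. Then some $B\in\mathcal B$ contains two clusters. Merging the cluster that contains the center of $B$ with another cluster in $B$ costs at most $R$.

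Now consider two clusters in different blocks of $\mathcal B$. The center of their union lies in one of them, and the other contains a block of $\mathcal A$. By (F2) this merge costs more than $R$. So once **CL** has computed $\mathcal A$, it merges only within blocks of $\mathcal B$ until it reaches $\mathcal B$. ∎

**Lemma 3.** *Suppose that $P\subseteq X$ is covered by $k_0$ sets of diameter at most $\Delta$. Suppose also that $P$ has a forced partition with more than $k_0$ blocks, one of which has diameter at least $2\rho$. Then $\alpha(X,k)\ge\rho/\Delta$ for all $k\ge k_0$.*

*Proof.* We have $\mathrm{opt}_{k_0}\le\Delta$. Since $\mathcal C_{k_0}$ coarsens the forced partition, $\mathrm{drad}(\mathcal C_{k_0})\ge\rho$. For $k>k_0$, add $k-k_0$ *remote* points, whose distances from $P$ and from each other exceed $\mathrm{diam}(P)$. They remain singletons until $P$ is a single cluster. ∎

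### 2.2 A One-Dimensional Gadget

Our gadget is a recursive doubling construction in the spirit of the lower bound of [2]. Its distances are described by a position on a line and three labels, which is what allows us to realize it in low dimension.

Fix $p\in\{1,2\}$, an integer $J\ge3$, and a finite list $U$ of unit vectors in a Euclidean space. Let $r_j=j^{1/p}$. For each entry $u$ of $U$, take a complete binary tree whose root has level $J$ and whose leaves have level 3.

Each node of level $j$ receives a segment of length $2r_j$ on the line $\mathbb Ru$. The root receives $[-r_J,r_J]u$. A left child shares its left endpoint with its parent, and a right child shares its right endpoint. Let $m_v$ be the midpoint of the segment of $v$.

The *gadget* $Z$ is a set of items. Each item $z$ has a position $y(z)$, two tokens $\tau^-(z),\tau^+(z)$, and a leaf $\mathrm{home}(z)$. There are two kinds of items.

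- Each leaf has two *end items*, positioned at the endpoints of its segment. Their home is this leaf, and $\tau^-(z)=\tau^+(z)=z$. For a node $v$, let $v^-$ be the left end item of its leftmost leaf and $v^+$ the right end item of its rightmost leaf. These lie at the endpoints of the segment of $v$.
- Each node $v$ has an item $c_v$ with $y(c_v)=m_v$ and $\tau^\pm(c_v)=v^\pm$. Its home is found by descending from $v$, always to a child whose midpoint is closest to $m_v$.

Each step of this descent moves the midpoint by at most $r_4-r_3$, in a direction of our choice. Hence $c_v$ lies within distance $r_4-r_3$ of the midpoint of its home. Note also that $|Z|\le|U|\,2^J$. Define
$$\mathrm{lab}(z,z')=\tfrac32[\tau^-(z)\ne\tau^-(z')]+\tfrac32[\tau^+(z)\ne\tau^+(z')]+5\,[\mathrm{home}(z)\ne\mathrm{home}(z')],$$
$$D(z,z')=|y(z)-y(z')|^p+\mathrm{lab}(z,z').$$
For distinct items we have $0<\mathrm{lab}(z,z')\le8$.

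Let $Z_v$ be the set of items whose home lies in the subtree of $v$. For $3\le j\le J$, let $\mathcal Z_j$ be the partition into the sets $Z_v$ with $v$ of level $j$. Let $\mathcal Z_2$ be the partition into singletons and let $\mathcal Z_{J+1}=\{Z\}$. Put
$$t_3=4.5,\qquad t_j=j+6.5\quad(4\le j\le J),\qquad t_{J+1}=J+8.$$

**Lemma 4.** *Let $3\le j\le J+1$, and let $A\in\mathcal Z_{j-1}$ and $B\in\mathcal Z_j$ with $A\subseteq B$.*

*(a) Some $c\in B$ satisfies $D(c,z')\le t_j$ for all $z'\in B$.*

*(b) For every item $z\notin B$ there is $z'\in A$ with $D(z,z')\ge t_j+\frac12$.*

*(c) For every vector $\xi$ there is $z'\in A$ with $|\xi-y(z')|^p+9\ge t_j+\frac12$.*

*Proof.* We first show that every node $v$ of level $j$ satisfies
$$|y(z)-m_v|\le2r_{j-1}-r_j\qquad\text{for all } z\in Z_v\setminus\{v^-,v^+\}.\tag{2}$$
For leaves this follows from $r_4-r_3\le2r_2-r_3$. Otherwise $z\in Z_w$ for a child $w$ of $v$, say the left one. Then $z\ne w^-$. If $z=w^+$, then (2) holds with equality. In the remaining case, induction and the concavity of $j\mapsto r_j$ give
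$$|y(z)-m_v|\le(r_j-r_{j-1})+(2r_{j-2}-r_{j-1})\le2r_{j-1}-r_j.$$
The $p$-th power of the right side of (2) is $j-2$ for $p=1$, and it is $j-4\sqrt{j-1}/(\sqrt j+\sqrt{j-1})$ for $p=2$. Both values are at most $j-\frac32$.

(a) If $B=Z_v$, take $c=c_v$. The items $v^\pm$ each share one token with $c_v$. All other items of $B$ satisfy (2). In both cases positions and tokens together contribute at most $j+\frac32$. The homes contribute nothing if $j=3$ and at most 5 otherwise. If $j=J+1$, take $c=c_v$ for any root $v$. Then $y(c)=0$ and $D(c,z')\le J+8$.

(b) For $j=3$ the homes differ, and for $j=J+1$ there is nothing to prove. So let $B=Z_v$ and $A=Z_w$ for a child $w$ of $v$. The home of $z$ differs from the homes of $w^\pm$.

Suppose that $\tau^+(z)=w^+$. Then $z=c_a$ for a node $a$ with $a^+=w^+$. Since $c_a\in Z_a\setminus Z_v$, the node $a$ is a proper ancestor of $v$. Thus $D(z,w^+)\ge(j+1)+6.5$. The case $\tau^-(z)=w^-$ is symmetric.

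In all other cases $\mathrm{lab}(z,w^-)=\mathrm{lab}(z,w^+)=8$. One of $y(w^\pm)$ has distance at least $r_{j-1}$ from $y(z)$, which gives $D\ge j+7$.

(c) The case $j=3$ is clear. Otherwise $A=Z_w$, and one of $w^\pm$ gives a value of at least $(j-1)+9\ge t_j+\frac12$. ∎

### 2.3 Instances with Few Optimal Clusters

To turn labels into coordinates we use almost equilateral sets.

**Observation 5.** *For $p\in\{1,2\}$ and every integer $\beta\ge1$ there are $2^\beta$ vectors in $\mathbb R^{O(\beta)}$ with $1\le\|w-w'\|_p^p\le1.01$ for all $w\ne w'$.*

This follows by scaling random $0/1$-vectors and applying the Chernoff bound and a union bound.

**Theorem 6.** *For all $d,k\ge1$ we have $\alpha(\ell_1^d,k)=\Theta(\min\{d,k\})$ and $\alpha(\ell_2^d,k)=\Omega(\min\{\sqrt d,k\})$.*

*Proof.* Let $k_0=\lceil2r_J\rceil$, and let $U$ consist of $k_0+1$ copies of $1\in\mathbb R$. Assign distinct vectors $w(\cdot)$ from Observation 5 to the $2^{O(J)}$ items and leaves. Map each item $z$ to
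$$x(z)=\Big(y(z),\ (\tfrac32)^{1/p}w(\tau^-(z)),\ (\tfrac32)^{1/p}w(\tau^+(z)),\ 5^{1/p}w(\mathrm{home}(z))\Big)\in\ell_p^{O(J)}.$$
Then $D(z,z')\le\|x(z)-x(z')\|_p^p\le D(z,z')+0.08$. By Lemma 4, $\mathcal Z_{j-1}$ forces $\mathcal Z_j$ with threshold $(t_j+\frac14)^{1/p}$.

The forced partition $\mathcal Z_J$ has $k_0+1$ blocks of diameter at least $2r_J$. Cutting $[-r_J,r_J]$ into $k_0$ intervals of length at most 1 covers the instance by $k_0$ sets of diameter at most 10. Lemma 3 gives the ratio $J^{1/p}/10$.

Choose $J=\lfloor c\min\{d,k^p\}\rfloor$ for a small constant $c>0$. If this is less than 3, the lower bound is trivial. The upper bound for $\ell_1^d$ is (1). ∎

## 3 Approximation Factor of CL in Euclidean Space

### 3.1 The Upper Bound

We refine the halving argument of Ackermann et al. [1]. When the center of a cluster is moved, only the directions towards the $k$ optimal centers matter to first order.

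We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [8]. Let $\|\cdot\|'$ be a seminorm on $\mathbb R^d$, let $G$ be a standard Gaussian vector, and let $M>1$. Then the Euclidean unit ball can be covered by at most $M$ sets of $\|\cdot\|'$-diameter $O(\mathbb E\|G\|'/\sqrt{\log M})$.

**Theorem 7.** *For all $d\ge1$ and $k\ge2$ we have $\alpha(\ell_2^d,k)=O(\min\{d,\sqrt{d\log k}\})$.*

*Proof.* By (1) we may assume that $\log k\le d$. Scale so that $\mathrm{opt}_k=1$, and let $O_1,\dots,O_k$ be optimal clusters with centers $o_1,\dots,o_k$. Define
$$\|x\|_{(i)}=\max_{j\ne i}\frac{|\langle x,o_j-o_i\rangle|}{|o_j-o_i|}.$$
Then $\|x\|_{(i)}\le|x|$ and $\mathbb E\|G\|_{(i)}=O(\sqrt{\log k})$.

Let $A,B$ be clusters of discrete radius at most $R$ with centers $c_A,c_B\in O_i$, and put $\delta=c_B-c_A$. For $x\in B\cap O_j$ we have $|o_j-o_i|\le R+2$, and so
$$|x-c_A|^2-|x-c_B|^2=\langle\delta,2x-c_A-c_B\rangle\le2(R+2)\|\delta\|_{(i)}+4|\delta|.$$
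It follows that
$$\mathrm{drad}(A\cup B)^2\le(R+\|\delta\|_{(i)})^2+8|\delta|.\tag{3}$$

*One round.* Suppose that $P$ is partitioned into at most $M$ cells. Each cell lies in some $O_i$ and has Euclidean diameter at most $\varepsilon$ and $\|\cdot\|_{(i)}$-diameter at most $\gamma$. Suppose further that there are currently at most $M+e$ clusters, all of discrete radius at most $R$.

As long as more than $M$ of these clusters have not been merged, two of them have their centers in the same cell. By (3) the next merge then costs at most $\sqrt{(R+\gamma)^2+8\varepsilon}$. Once at most $M$ of them are unmerged, at most $M+e/2$ clusters remain. We call this period a round. By induction, after rounds with parameters $(\gamma_t,\varepsilon_t)$ every merge so far has cost at most
$$\sum_t\gamma_t+\Big(8\sum_t\varepsilon_t\Big)^{1/2}.\tag{4}$$

*Choice of cells.* For each integer $h\ge1$, every $O_i$ can be partitioned into at most $2^{h-1}$ cells with
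$$\varepsilon=O(2^{-h/(2d)}),\qquad\gamma=O\big(2^{-h/(2d)}\sqrt{(\log k)/h}\big).$$
This is trivial for $h=1$. For $h\ge2$, the standard volume bound covers $O_i$ by at most $2^{(h-1)/2}$ balls of radius $3\cdot2^{-(h-1)/(2d)}$. The dual Sudakov inequality splits each of them into at most $2^{(h-1)/2}$ suitable parts.

Two rounds with these cells take us from at most $2^{h+1}k$ clusters to at most $2^hk$ clusters. We apply this for $h=\lceil\log|P|\rceil,\dots,1$. Then $\lfloor\log k\rfloor+1$ rounds with the cells $O_i$ and $\gamma=\varepsilon=2$ leave at most $k$ clusters.

We have $\sum_h2^{-h/(2d)}=O(d)$ and $\sum_h2^{-h/(2d)}h^{-1/2}=O(\sqrt d)$. Thus (4) is $O(\sqrt{d\log k}+\log k)=O(\sqrt{d\log k})$. ∎

### 3.2 Labels with a Linear Effect

Suppose that a cluster has farthest points $\rho u$ for $u\in U$. Shifting it by a short vector $\delta$ increases the largest squared distance from the origin by about $\rho\,\varphi(\delta)$, where
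$$\varphi(\delta)=2\max_{u\in U}\langle u,\delta\rangle.$$
We now realize the function $\mathrm{lab}$ through $\varphi$ with a small set $U$. We also include a fourth label $\pi$, which distinguishes copies of the gadget.

**Lemma 8.** *For integers $\beta,g\ge1$ there are a Euclidean space $H$ of dimension $O(\beta g)$ and a set $U=-U$ of at most $(2g)^42^{O(\beta)}$ unit vectors in $H$ with the following property. Let $Z$ be a gadget with $|Z|\le2^{\beta g}$, let $\lambda\ge1$ be an integer, and let $\Pi$ be a set with $|\Pi|\le2^{\lambda\beta g}$. Then there is a map $\Lambda:\Pi\times Z\to H$ such that every $\delta=\Lambda(\pi',z')-\Lambda(\pi,z)$ satisfies:*

- **(L1)** *If $\pi=\pi'$, then $\mathrm{lab}(z,z')\le\varphi(\delta)\le\mathrm{lab}(z,z')+0.08$. If $\pi\ne\pi'$, then $\varphi(\delta)\ge9$.*
- **(L2)** *$\varphi(\delta)\le3^{\lambda+2}$ and $|\delta|\le3^{\lambda+2}\sqrt g$.*
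- **(L3)** *$\varphi(\delta-tu)\ge\varphi(\delta)$ for all $u\in U$ and $t\in\mathbb R$.*

*Proof.* By Observation 5 there is a set $W_0\subseteq\mathbb R^m$ with $m=O(\beta)$ that consists of $2^\beta$ vectors with pairwise Euclidean distances in $[1.004,1.01]$. Let $V_0=-V_0$ be a net of the unit sphere of size $2^{O(\beta)}$ such that $\max_{v\in V_0}\langle v,x\rangle\ge|x|/1.004$ for all $x$.

Let $H'=(\mathbb R^m)^{2g}$. Let $V\subseteq H'$ consist of the vectors that have one component in $V_0$ and all other components zero. Then $\nu(x)=\max_{v\in V}\langle v,x\rangle$ is a norm. Let $W$ consist of the $2^{\beta g}$ words $(w_1,\dots,w_g,w_1,\dots,w_g)$ with $w_i\in W_0$. Distinct words satisfy
$$1\le\nu(w-w')\le1.01,\qquad|w-w'|\le1.5\sqrt g.$$

Put $H=(H')^4$ and $U=\frac12V^4$. Then $\varphi(\delta_1,\dots,\delta_4)=\sum_i\nu(\delta_i)$. Choose injections $w(\cdot)$ from the items and from the leaves into $W$, and an injection $\pi\mapsto(w^0(\pi),\dots,w^{\lambda-1}(\pi))$ from $\Pi$ into $W^\lambda$. Define
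$$\Lambda(\pi,z)=\Big(\tfrac32w(\tau^-(z)),\ \tfrac32w(\tau^+(z)),\ 5w(\mathrm{home}(z)),\ 9\sum_{i<\lambda}3^iw^i(\pi)\Big).$$

The first part of (L1) is immediate. If $\pi\ne\pi'$, let $i$ be the largest index with $w^i(\pi)\ne w^i(\pi')$. The fourth entry then contributes at least $9\big(3^i-1.01\cdot\frac{3^i-1}2\big)\ge9$ to $\varphi(\delta)$.

The coefficients in $\Lambda$ sum to at most $6\cdot3^\lambda$, which gives (L2).

For (L3), subtracting $tu$ changes only one component in each of the four entries of $\delta$. That component has an identical twin, which remains unchanged. So none of the four values of $\nu$ decreases. ∎

### 3.3 Construction of the Instance

The instance depends on integers $b\ge1$ and $g\ge g_0$, where $g_0\ge3$ is a large constant. It has stages $0,\dots,S$, which **CL** will pass through in reverse order.

**Parameters.** For $s\ge0$ let
$$q_s=(3/2)^s,\quad\lambda_s=\lceil9q_s\rceil,\quad Q_s=3^{\lambda_s+2},\quad E_s=2^{\kappa q_s},\quad\varepsilon_s=Q_s\sqrt{q_{s+1}/E_s}.$$
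Since $Q_s=2^{O(q_s)}$, we can fix an absolute constant $\kappa\ge1$ with $\sum_{s\ge0}\varepsilon_s\le0.01$. Let
$$b_s=\lceil b/q_s\rceil,\qquad J_s=b_sg,\qquad a_s=\sqrt{bg}/E_s,\qquad\rho_s=a_s\sqrt{J_s}.$$
Stage $s$ will use a gadget with root level $J_s$, scaled by $a_s$, so that its radius is $\rho_s$.

Let $S$ be the least $s\ge0$ with $E_s^2\ge b$. Then $a_S\le\sqrt g$, and $a_s>\sqrt g$ for $s<S$. Moreover $S+1=O(\log\log(4b))$ and $S+1\le b$, and hence $\sum_{s\le S}b_s\le4b$.

**Gadgets.** Let $H_0=\mathbb R$ and $U_0=\{-1,1\}$. For $s<S$, let $H_{s+1}$ and $U_{s+1}$ be given by Lemma 8 with $\beta=2b_s$, and write $\varphi_s$ for the associated function. For $s\le S$, let $Z_s$ be the gadget with parameters $p=2$, $J_s$ and $U_s$.

Since $b_{s-1}\le2b_s$, we have
$$\log|U_s|\le4\log(2g)+O(b_s).\tag{5}$$
If $g_0$ is large enough, this is at most $b_sg$. Thus $|Z_s|\le2^{2b_sg}$ and $\prod_s|Z_s|\le2^{8bg}$.

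Let $N=2^{9bg}$. The points of the instance are indexed by the tuples
$$\omega=(i,z_0,\dots,z_S)\in\{1,\dots,N\}\times Z_0\times\dots\times Z_S.$$
Write $\pi_s=(i,z_0,\dots,z_{s-1})$ for the prefix that precedes $z_s$, and let $\Pi_s$ be the set of these prefixes.

**Labels.** For $s<S$ we have $|\Pi_s|\le2^{17bg}\le2^{\lambda_s\cdot2b_sg}$. So Lemma 8 provides a map $\Lambda_s:\Pi_s\times Z_s\to H_{s+1}$, for which the bound in (L2) is $Q_s$.

For $s=S$ we use vectors from Observation 5 with $p=2$ and set
$$\Lambda_S(\pi,z)=\Big(\sqrt{3/2}\,w(\tau^-(z)),\ \sqrt{3/2}\,w(\tau^+(z)),\ \sqrt5\,w(\mathrm{home}(z)),\ 3w(\pi)\Big).$$
This map takes values in a space $H_{S+1}$ of dimension $O(bg)$. With $\varphi_S(\delta):=|\delta|^2$, it satisfies (L1) and $\varphi_S(\delta)\le18\le Q_S$.

**Points.** Put $\theta_s=a_s^2/\rho_{s+1}$ for $s<S$. The point $x(\omega)$ in the orthogonal sum $H_0\oplus\dots\oplus H_{S+1}$ has the components
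$$x_0=a_0y(z_0),\qquad x_{s+1}=a_{s+1}y(z_{s+1})+\theta_s\Lambda_s(\pi_s,z_s)\ \ (s<S),\qquad x_{S+1}=a_S\Lambda_S(\pi_S,z_S).$$
These points are distinct because $\Lambda_S$ is injective. They form the instance $P$, whose dimension is $O(bg)$.

We record two estimates. Since $E_{s+1}=E_s^{3/2}$, we have $\rho_{s+1}\ge bg/(E_s^{3/2}\sqrt{q_{s+1}})$ and therefore $\theta_s\le\sqrt{q_{s+1}/E_s}$. By (L2), every difference $\delta$ of two values of $\Lambda_s$ satisfies
$$\theta_s|\delta|\le\varepsilon_s\sqrt g\le\varepsilon_sa_s\qquad(s<S).\tag{6}$$
For $r>s$ we have $a_r^2/a_s^2\le E_{r-1}^2/E_r^2\le E_r^{-1/2}$. Hence
$$\sum_{r>s}a_r^2(Q_r+1)\le2a_s^2\sum_r\varepsilon_r\le0.02\,a_s^2.\tag{7}$$

### 3.4 Analysis of the Stages

Consider two points $x=x(\omega)$ and $x'=x(\omega')$, and let $\delta_r=\Lambda_r(\pi'_r,z'_r)-\Lambda_r(\pi_r,z_r)$. By definition,
$$|x'_{S+1}-x_{S+1}|^2=a_S^2\varphi_S(\delta_S).\tag{8}$$
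The other components behave similarly, up to an additive constant, if we consider farthest points.

**Lemma 9.** *Let $r<S$.*

*(a) If $y(z_{r+1})=0$, then $|x'_{r+1}-x_{r+1}|^2\le\rho_{r+1}^2+a_r^2(\varphi_r(\delta_r)+0.01)$.*

*(b) For all $\omega$, $\pi'_r$ and $z'_r$, there is a choice of $z'_{r+1}$ with $|x'_{r+1}-x_{r+1}|^2\ge\rho_{r+1}^2+a_r^2\varphi_r(\delta_r)$.*

*Proof.* (a) The difference is $tu+\theta_r\delta_r$ for some $u\in U_{r+1}$ and $|t|\le\rho_{r+1}$. Its squared length is at most $\rho_{r+1}^2+\rho_{r+1}\theta_r\varphi_r(\delta_r)+\theta_r^2|\delta_r|^2$. Now use $\rho_{r+1}\theta_r=a_r^2$ and (6).

(b) Write $a_{r+1}y(z_{r+1})=\theta_rtu_0$ with $u_0\in U_{r+1}$ and $t\in\mathbb R$. Choose $u\in U_{r+1}$ to maximize $\langle u,\delta_r-tu_0\rangle$. Let $z'_{r+1}=v^+$, where $v$ is the root of the tree of $u$. The difference is then $\rho_{r+1}u+\theta_r(\delta_r-tu_0)$. Its squared length is at least $\rho_{r+1}^2+a_r^2\varphi_r(\delta_r-tu_0)$, and (L3) completes the proof. ∎

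For $0\le s\le S$ and $2\le j\le J_s+1$ we define a partition $\mathcal P_{s,j}$ of $P$. Two points share a block if $\pi_s=\pi'_s$ and the items $z_s,z'_s$ share a block of the partition $\mathcal Z_j$ of $Z_s$. Then $\mathcal P_{S,2}$ consists of singletons, and $\mathcal P_{s,J_s+1}=\mathcal P_{s-1,2}$ for $s\ge1$. The last partition $\mathcal P_{0,J_0+1}$ has $N$ blocks, one for each index $i$.

**Lemma 10.** *For $0\le s\le S$ and $3\le j\le J_s+1$, the partition $\mathcal P_{s,j-1}$ forces $\mathcal P_{s,j}$.*

*Proof.* Let $T=\sum_{r=s+1}^S\rho_r^2$, and let $t_j$ refer to the gadget $Z_s$. We use the threshold $R$ with
$$R^2=T+a_s^2\big(t_j+\tfrac14\big).$$

*(F1).* In a block of $\mathcal P_{s,j}$, choose $\omega$ such that $z_s$ is the item $c$ of Lemma 4(a) and $y(z_r)=0$ for all $r>s$. Let $\omega'$ belong to the same block.

The components $0,\dots,s-1$ of $x$ and $x'$ agree. Component $s$ contributes $a_s^2|y(z_s)-y(z'_s)|^2$ to $|x-x'|^2$. We bound the remaining components by Lemma 9(a) and (8), using (L1) for $r=s$ and $\varphi_r(\delta_r)\le Q_r$ for $r>s$. Together with (7) this gives
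$$|x-x'|^2\le T+a_s^2\big(D(z_s,z'_s)+0.09\big)+\sum_{r>s}a_r^2(Q_r+1)\le T+a_s^2(t_j+0.11)<R^2.$$

*(F2).* Consider the block of $\mathcal P_{s,j-1}$ given by a prefix $\pi'_s$ and a set $A\in\mathcal Z_{j-1}$. Let $x=x(\omega)$ lie outside the block of $\mathcal P_{s,j}$ that contains it.

For any $z'_s\in A$, we choose $z'_{s+1},\dots,z'_S$ in this order according to Lemma 9(b). By (8) and $\varphi_r\ge0$, the resulting point $x'$ of the block satisfies
$$|x-x'|^2\ge T+|x_s-x'_s|^2+a_s^2\varphi_s(\delta_s).$$

If $\pi_s=\pi'_s$, the right side is at least $T+a_s^2D(z_s,z'_s)$ by (L1). We then choose $z'_s$ by Lemma 4(b).

If $\pi_s\ne\pi'_s$, then $\varphi_s(\delta_s)\ge9$. Moreover $x_s-x'_s=a_s(\xi-y(z'_s))$ for a vector $\xi$ that does not depend on $z'_s$. We then choose $z'_s$ by Lemma 4(c).

In both cases $|x-x'|^2\ge T+a_s^2(t_j+\frac12)>R^2$. ∎

It remains to bound the optimum.

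**Lemma 11.** *The set $P$ is covered by $k_0$ sets of diameter at most $6\sqrt g$, where $k_0\le N/2$ and $\log k_0=O\big(b+\log(bg)\log\log(4b)\big)$.*

*Proof.* For every $s$ and $u\in U_s$, cut the segment $[-\rho_s,\rho_s]u$ into $bg$ equal pieces. Each piece has length at most $2/E_s$. Put two points into the same cell if, for every $s$, their items $z_s$ belong to the same tree and the positions $a_sy(z_s)$ lie in the same piece. By (6), (8) and the triangle inequality, each cell has diameter at most
$$\sum_s\frac2{E_s}+\sum_{s<S}\varepsilon_s\sqrt g+\sqrt{18}\,a_S\le6\sqrt g.$$

The cell of a point does not depend on its index $i$. So the number $k_0$ of non-empty cells is at most $\prod_s|Z_s|\le N/2$. It is also at most $\prod_s(bg\,|U_s|)$. By (5), the logarithm of this product is $O(b+(S+1)\log(bg))$. ∎

**Theorem 12.** *There is an absolute constant $C$ such that for all $d\ge16$ and $k\ge d^{C\log\log\log d}$,*
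$$\alpha(\ell_2^d,k)=\Theta\big(\min\{d,\sqrt{d\log k}\}\big).$$

*Proof.* The upper bound is Theorem 7. By Lemma 10, the partition $\mathcal P_{0,J_0+1}$ is forced. Component $x_0$ shows that each of its $N$ blocks has diameter at least $2\rho_0=2bg/2^\kappa$. Lemmas 3 and 11 therefore give a constant $C_1\ge1$ such that $\alpha(\ell_2^d,k)=\Omega(b\sqrt g)$ whenever
$$d\ge C_1bg\qquad\text{and}\qquad\log k\ge C_1\big(b+\log(bg)\log\log(4b)\big).\tag{9}$$

Let $C=4C_1$. Since $\alpha\ge1$, we may assume that $d$ exceeds a large constant. Put
$$L=\min\{d,\log k\},\qquad b=\lfloor L/(2C_1g_0)\rfloor,\qquad g=\lfloor d/(C_1b)\rfloor.$$
Then $b\ge1$, $g\ge g_0$, $4b\le L$ and $C_1b\le\frac12\log k$.

For (9) it remains to check that $C_1\log d\cdot\log\log L\le\frac12\log k$. If $\log k\ge\log^2d$, this holds for large $d$ because $L\le d$. Otherwise $\log\log L\le2\log\log\log d$, and it follows from the assumption on $k$. Finally, $b\sqrt g=\Omega(\sqrt{bd})=\Omega(\sqrt{dL})$. ∎

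**Remark 13.** Both phases of the analysis in [1] are tight in Euclidean space, up to constant factors. Take $g=g_0$, so that the dimension is $O(b)$ and the ratio is $\Omega(b)$. Since $N\ge2k_0$, this ratio has already been reached when $2k_0$ clusters remain.

Now add $|P|-2k_0$ remote points and set $k=|P|-k_0=2^{\Theta(b)}$. The new instance has exactly $2k$ points. Thus $\mathrm{drad}(\mathcal C_{2k})=0$, whereas $\mathrm{drad}(\mathcal C_k)=\Omega(\log k)\cdot\mathrm{opt}_k$. So the dimension-free bound for the second phase in [6, Theorem 17] depends on counting clusters separately in each component of the clustering intersection graph, as is done there. A total of $2k$ clusters is not sufficient.

## 4 Approximation Factor of CL for Arbitrary Norms

For an arbitrary norm we cannot compute distances explicitly. Instead we choose the generators of a lattice one at a time, so that each is too expensive to be used in an earlier merge. Measuring volumes modulo the lattice built so far ensures that each step costs only a constant factor in volume.

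**Lemma 14.** *Let $X=(\mathbb R^d,\|\cdot\|)$ have unit ball $K$, where $d\ge2$. Let $f_1,\dots,f_d$ be linear functionals with $|f_i(x)|\le\|x\|$. Let $\sigma>0$ be such that $M=\{x:\sum_i|f_i(x)|\le\sigma\}$ has volume at most $\mathrm{vol}(K)$. Then $\alpha(X,k)=\Omega(\sigma)$ for all $k\ge2^d$.*

*Proof.* Normalize the volume so that $\mathrm{vol}(K)=1$, and let $J=\lfloor d/2\rfloor$. We construct linearly independent vectors $v_1,\dots,v_J$ and write
$$\Gamma_j=\sum_{i\le j}\mathbb Zv_i,\qquad A_j=\sum_{i\le j}\{-v_i,0,v_i\},\qquad\Gamma_0=A_0=\{0\}.$$
Let $\mu_j(Y)$ be the volume of the image of $Y$ in $\mathbb R^d/\Gamma_j$. It is non-increasing in $j$.

Along with the vectors we construct sets $L_j=-L_j$ with $\mu_j(L_j)\le2\cdot4^j$. We start with $L_0=K\cup M$.

*Step $j$.* Consider the sets $\{x:\mathrm{far}(x,A_{j-1})\le R\}$, which are compact and symmetric. Every level set of $\mathrm{far}(\cdot,A_{j-1})$ lies in finitely many spheres and thus has volume zero. So the $\mu_{j-1}$-measure of these sets increases continuously from 0 to $\infty$ with $R$. Choose $R_j$ such that
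$$L_j=\{x:\mathrm{far}(x,A_{j-1})\le R_j\}\qquad\text{satisfies}\qquad\mu_{j-1}(L_j)=2\cdot4^j.$$

Call $x$ *forbidden* if $mx\in L_i+\Gamma_{j-1}$ for some $i<j$ and some integer $m\ge1$. The group $\mathbb R^d/\Gamma_{j-1}$ is the product of a torus and $\mathbb R^{d-j+1}$, and multiplication by $m$ preserves the measure on the torus. Taking preimages under multiplication by $m$ therefore scales measures by $m^{-(d-j+1)}\le m^{-2}$. Hence the forbidden set has $\mu_{j-1}$-measure at most
$$\sum_{m\ge1}m^{-2}\sum_{i<j}2\cdot4^i<2\cdot4^j.$$
We can thus choose $v_j\in L_j$ that is not forbidden and does not lie in the span of $v_1,\dots,v_{j-1}$, which is a null set.

By considering the last non-zero coefficient of a lattice vector, we obtain
$$L_j\cap(\Gamma_J\setminus\Gamma_j)=\emptyset\qquad(0\le j\le J).\tag{10}$$
In particular, the non-zero vectors of $\Gamma_J$ have norm greater than 1 and lie outside $M$.

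*The copies.* Let $L=L_0\cup\dots\cup L_J$, so that $\mu_J(L)\le3\cdot4^J$. Let $T$ be a maximal subset of $200K$ with $t-t'\notin L+\Gamma_J$ for all distinct $t,t'\in T$. It is finite because $K\subseteq L$. By maximality, $\mu_J(200K)\le|T|\,\mu_J(L)$.

A packing argument in the span of $\Gamma_J$ gives $|\Gamma_J\cap400K|\le801^J$. So each coset of $\Gamma_J$ meets $200K$ in at most $801^J$ points, and
$$\mu_J(200K)\ge200^d/801^J\ge48^J.$$
It follows that $|T|\ge12^J/3>3^J$.

*The instance.* Let $P=A_J+T$. All these sums are distinct. The $3^J\le2^d$ sets $a+T$ with $a\in A_J$ cover $P$ and have diameter at most 400.

Let $\mathcal P_j$ be the partition of $P$ into the sets $c+A_j$, where $c=t+\sum_{i>j}e_iv_i$ with $t\in T$ and $e_i\in\{-1,0,1\}$. We claim that $\mathcal P_{j-1}$ forces $\mathcal P_j$ with threshold $R_j$.

The function $\mathrm{far}(\cdot,A_{j-1})$ is even and convex. Thus $\mathrm{far}(0,A_j)=\mathrm{far}(v_j,A_{j-1})\le R_j$, which gives (F1).

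For (F2), let $x\in P$ lie outside the block of $\mathcal P_j$ that contains $c+A_{j-1}\in\mathcal P_{j-1}$. Then $x-c$ lies either in $\Gamma_J\setminus\Gamma_j$ or in $t-t'+\Gamma_J$ for distinct $t,t'\in T$. By (10) and the choice of $T$, we have $x-c\notin L_j$. This means that $\mathrm{far}(x,c+A_{j-1})>R_j$.

So $\mathcal P_J$ is forced. Its $|T|>3^J$ blocks are translates of the symmetric set $A_J$. Since $v_j\notin M$ for all $j$,
$$\max_{a\in A_J}\|a\|\ge\max_i\sum_{j=1}^J|f_i(v_j)|\ge\frac1d\sum_{j=1}^J\sum_{i=1}^d|f_i(v_j)|\ge\frac{J\sigma}d\ge\frac\sigma3.$$
Lemma 3 yields $\alpha(X,k)\ge\sigma/1200$. ∎

**Theorem 15.** *Let $k\ge2^d$. Then $\alpha(X,k)=\Omega(\sqrt d)$ for every $d$-dimensional normed space $X$, and $\alpha(\ell_\infty^d,k)=\Theta(d)$.*

*Proof.* We may assume that $d\ge2$. For $\ell_\infty^d$, take the coordinate functionals and $\sigma=d/e$. Then $\mathrm{vol}(M)=(2\sigma)^d/d!\le2^d=\mathrm{vol}(K)$, so Lemma 14 applies. The upper bound is (1).

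For general $X$ we use John's theorem [7]. In suitable coordinates, $K$ contains the Euclidean unit ball, and there are Euclidean unit vectors $u_i$ and weights $c_i>0$ with
$$|\langle u_i,x\rangle|\le\|x\|,\qquad\sum_ic_iu_iu_i^{\mathsf T}=\mathrm{Id},\qquad\sum_ic_i=d.$$
A standard application of the Cauchy–Binet formula gives
$$1=\sum_{|I|=d}\Big(\prod_{i\in I}c_i\Big)\det(u_i)_{i\in I}^2\le\frac{d^d}{d!}\max_I\det(u_i)_{i\in I}^2.$$
So some $d$ of the vectors have a determinant of absolute value at least $e^{-d/2}$. We use them as functionals and put $\sigma=\sqrt d/5$. Then
$$\mathrm{vol}(M)\le\frac{(2\sigma)^de^{d/2}}{d!}\le\Big(\frac{2e^{3/2}}{5\sqrt d}\Big)^d\le\Big(\frac2{\sqrt d}\Big)^d\le\mathrm{vol}(K),$$
because the Euclidean unit ball contains a cube of side $2/\sqrt d$. Lemma 14 completes the proof. ∎

## 5 Conclusions

The $O(d)$ guarantee of Großwendt and Röglin for the discrete $k$-center problem is optimal for the $\ell_1$-, $\ell_2$- and $\ell_\infty$-norms, and for no norm can it be replaced by $o(\sqrt d)$. The norms differ in how many clusters the worst case requires. For $\ell_1$ a linear number suffices, while for $\ell_2$ an exponential number is necessary and sufficient.

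Two gaps remain. In Euclidean space with $\sqrt d<k<d^{C\log\log\log d}$, Theorems 6 and 7 differ by a factor of $O(\sqrt{\log k})$. For general norms, we do not know whether the worst-case factor is always $\Theta(d)$. Our results concern the discrete radius only and make no claim about the variants of complete linkage that merge by radius or by diameter.

## References

1. M. R. Ackermann, J. Blömer, D. Kuntze, and C. Sohler. Analysis of agglomerative clustering. *Algorithmica*, 69(1):184–215, 2014. Numbering as in arXiv:1012.3697.
2. A. Arutyunova, A. Großwendt, H. Röglin, M. Schmidt, and J. Wargalla. Upper and lower bounds for complete linkage in general metric spaces. In *Proc. of APPROX/RANDOM*, LIPIcs 207, pages 18:1–18:22, 2021.
3. J. Bien and R. Tibshirani. Hierarchical clustering with prototypes via minimax linkage. *Journal of the American Statistical Association*, 106(495):1075–1084, 2011.
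4. S. Dasgupta and E. Laber. New bounds on the cohesion of complete-link and other linkage methods for agglomerative clustering. In *Proc. of ICML*, 2024. arXiv:2405.00937.
5. S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70(4):555–569, 2005.
6. A. Großwendt and H. Röglin. Improved analysis of complete-linkage clustering. In *Proc. of the 23rd European Symposium on Algorithms (ESA)*, 2015.
7. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.
8. A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*, 97(4):637–642, 1986.
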